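# A short proof of the optimality theorem for the vaccination game among influencers, leader and public

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government can fight an infectious disease by paying influencers to vaccinate and by controlling the vaccine supply to the public that follows them. Singh and Kavitha model this as a three-layered Stackelberg game. Their main theorem concerns a disease that does not die out by itself, a public sufficiently sensitive to the influencers, and influencers who receive i.i.d. side-effect data and play their preferred symmetric equilibrium. It states that eradication is achievable, with any prescribed probability below one, at a vaccinated fraction arbitrarily close to the herd immunity threshold. It also determines when an incentive-optimal policy, one that requires all the influencers, exists.

We give a short, self-contained proof by treating the vaccinated fraction itself as the leader's control. One identity replaces the original calculus, and the theorem follows from a limit along one curve and the sign of one number. The printed statement fails in two corner cases: a tie between costs, and an incentive problem whose infimum is not attained. We identify both exactly, give the correct conclusion in each, and prove the printed statement everywhere else.

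## 1 Introduction

A disease with reproduction number $\rho>1$ cannot persist in a well-mixed population once more than a fraction $1-1/\rho$ is immune [1]. This level is hard to reach voluntarily, because the reason to vaccinate fades as coverage grows.

Several kinds of games capture this difficulty. Authors in [2] show that self-interest stops vaccination short of eradication. Authors in [3] find an equilibrium in which people wait for information on side-effects. It is shown in [4] that eradicating responses are not evolutionary stable unless the disease dies out unaided. A regulator with a limited budget is studied in [5].

Singh and Kavitha [6] place $M$ influencers between a leader and the public of [4]. Each vaccine supply strategy fixes a *threshold*, the number of influencers who must vaccinate to ensure eradication. Their main result, [6, Theorem 6], assumes $\rho>1$, a sufficiently sensitive public (**A.1** below) and i.i.d. side-effect data (**A.2**). Its first part identifies a threshold at which the vaccinated fraction can be brought arbitrarily close to $1-1/\rho$. Its second part decides when the threshold can be made equal to $M$.

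The only proof we know of is the original one. It writes the vaccinated fraction as a square-root function of the supply rates and analyses it through partial derivatives, a further differentiation, L'Hôpital's rule and three cases [6, Lemma 10]. The optimal incentive comes from the Maximum theorem and strict monotonicity estimates [6, Lemmas 6 and 8, Theorem 3].

We solve the equilibrium equation for the supply rate instead, where it is linear. The resulting identity (5) gives the lower bound on the vaccinated fraction, the near-optimal strategies and their error term together. The optimal incentive is simply the least point of a closed set. **The whole proof consists of Lemma 1, the three lines following (6), and appendix C.** It uses no derivatives and no result of [6].

The argument also shows that the printed theorem needs two corrections. One equality case belongs to the other branch of its case distinction, and for threshold $M$ an optimal incentive may not exist. Theorem 1 includes both corrections.

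The model and definitions are those of [6]. So is the plan of approaching a critical supply rate in the first part and using a large one in the second. Solving an equilibrium equation for a parameter is a standard device in bifurcation analysis. The influencers' last-day game is a threshold participation game of the kind introduced in [7].

Section 2 fixes the setting, and sections 3, 4 and 5 treat the public, the influencers and the leader. Section 6 has examples. Lemmas 2 and 3 are not used in proving Theorem 1. They give short derivations of its formulas from the two lower games.

## 2 Problem statement

The leader chooses non-negative incentives $\mathbf g=(g_0,g_1,\dots)$ and a supply strategy $\nu=(\nu_b,\nu_e)$ with $\nu_b>0$ and $\nu_e\ge0$. The $M\ge1$ influencers then play a game over $T\ge2$ days, after which $Z$ of them are vaccinated. The public responds to $Z$ and $\nu$. The leader wants eradication with probability at least $1-\delta$, where $\delta\in(0,1)$.

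The rates of infection, recovery, birth and death are $\lambda,r,b,d>0$, with $b>d$. Throughout,
$$\rho:=\frac{\lambda}{r+b}>1,\qquad \theta^*:=1-\frac1\rho,\qquad \nu^*:=b\rho\theta^*.$$
Our $\theta^*$ is written $\theta^*_{nv}$ in [6].

The public has vaccination costs $c_{v_1},c_{v_2},\bar c_{v_2}$ and infection cost $c_i$. The influencers have vaccination cost $C_v$ and infection cost $C_i$. All these constants are positive. An unvaccinated member of the public also bears an insecurity cost $c_f(z)$ when $Z=z$, where $c_f$ is non-decreasing and $c_f(0)=0$.

## 3 Population Game

Let $\theta$, $\psi$ and $\phi=1-\theta-\psi$ be the infected, vaccinated and susceptible fractions. Vaccines are offered at rate $\nu_b+\nu_e\psi$ and accepted with probability $\varpi(\psi)=\min\{1,\beta\psi\}$, where $\beta\ge0$. With $\eta>0$ a rescaled population size, the dynamics are
$$\dot\theta=\frac{\lambda\theta(\theta^*-\theta-\psi)}{\eta\varrho},\qquad \dot\psi=\frac{\phi\,\varpi(\psi)(\nu_b+\nu_e\psi)-b\psi}{\eta\varrho},\qquad \dot\eta=\frac{b-d}{\varrho}-\eta, \tag{1}$$
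where $\varrho=b+d+\lambda\theta\phi+(\nu_b+\nu_e\psi)\phi+r\theta$.

**Anticipated utility:** Given $Z=z$, accepting with probability $q$ costs $qh$ plus a term free of $q$, where (with $c_{v_2}/0=\infty$)
$$h(\theta,\psi)=c_{v_1}+\Big(1-\frac zM\Big)\min\Big\{\bar c_{v_2},\frac{c_{v_2}}{\psi}\Big\}-\frac{\lambda\theta\,c_i}{\lambda\theta+\nu_b+\nu_e\psi}-c_f(z). \tag{2}$$

**Vaccinated fraction:** At a disease-free equilibrium with full acceptance,
$$(1-\psi)(\nu_b+\nu_e\psi)=b\psi. \tag{3}$$
Let $\psi_e(\nu)$ be the root of (3) in $(0,1)$. A supply strategy is called *admissible* if
$$\nu_e>b\rho-\nu_b/\theta^*. \tag{4}$$

**Lemma 1.** *The root $\psi_e(\nu)$ exists and is unique. For $\psi\in(0,1)$, equation (3) is equivalent to*
$$\nu_e=b\rho-\frac{\nu_b}{\theta^*}+(\psi-\theta^*)\Big(\frac{b\rho}{1-\psi}+\frac{\nu_b}{\theta^*\psi}\Big). \tag{5}$$
*Consequently:*

*(a) $\nu$ is admissible if and only if $\psi_e(\nu)>\theta^*$;*

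*(b) for any $\nu_b\in(0,\nu^*]$ and $\psi\in(\theta^*,1)$, formula (5) defines an admissible $\nu$ with $\psi_e(\nu)=\psi$.*

**Proof:** Dividing (3) by $\psi(1-\psi)$ gives
$$\nu_e=\frac b{1-\psi}-\frac{\nu_b}{\psi}.$$
The right side increases strictly from $-\infty$ to $\infty$ on $(0,1)$, so there is exactly one root. Adding and subtracting its value $b\rho-\nu_b/\theta^*$ at $\psi=\theta^*$ gives (5). The last bracket in (5) is positive, which proves (a). In (b) we also have $b\rho-\nu_b/\theta^*\ge0$, so $\nu_e>0$. ∎

### 3.1 Evolutionary stable limits

An *ES-limit* is an attractor of (1), for some $\beta$, at which $\varpi(\psi)$ is the unique cost-minimizing $q$. This must remain true at the perturbed attractor when a sufficiently small fraction of the public switches to any fixed acceptance probability. *Complete eradication* means that an ES-limit exists and that every ES-limit has $\theta=0$.

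Evaluating (2) at $(\theta^*,0)$ and $(0,\psi_e(\nu))$ gives
$$\begin{aligned}h_i(z;\nu)&=c_{v_1}-c_f(z)+\Big(1-\frac zM\Big)\bar c_{v_2}-\frac{\lambda\theta^*c_i}{\lambda\theta^*+\nu_b},\\ h_v(z;\nu)&=c_{v_1}-c_f(z)+\Big(1-\frac zM\Big)\min\Big\{\bar c_{v_2},\frac{c_{v_2}}{\psi_e(\nu)}\Big\}.\end{aligned} \tag{6}$$

> **A.1** $\;c_{v_1}<c_f(M)$.

Say that $z$ *suffices* for $\nu$ if $h_i(z;\nu)\le0$ and $h_v(z;\nu)<0$. Both functions are non-increasing in $z$, both are negative at $z=M$ by **A.1**, and $h_v(0;\nu)>0$. Hence there is a *threshold* $\bar z(\nu)\in\{1,\dots,M\}$ such that $z$ suffices exactly when $z\ge\bar z(\nu)$.

The next lemma explains this definition (proof in appendix A).

**Lemma 2.** *Assume **A.1** and let $\nu$ be admissible. The only possible ES-limits are $(\theta^*,0)$ and $(0,\psi_e(\nu))$. The first is an ES-limit if and only if $h_i(z;\nu)>0$, and the second if and only if $h_v(z;\nu)<0$. Thus complete eradication holds if and only if $z\ge\bar z(\nu)$.*

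#### Summary of the population game

- Admissible strategies produce exactly the vaccinated fractions in $(\theta^*,1)$.
- Under such a strategy, complete eradication requires $\bar z(\nu)$ vaccinated influencers.

## 4 Game among Influencers

Fix a threshold $k$. On day $t$, the influencers estimate the cost of side-effects by $S_t=(S_1+\xi_2+\dots+\xi_t)/t$, where $S_1\ge0$ is a given constant.

> **A.2** The $\xi_t$ are i.i.d. and non-negative, with mean $\mu\in(0,\infty)$. Their law consists of a mass $p_0\in[0,1)$ at zero and a density.

**Strategies and costs:** On each day $t\le T-1$, every unvaccinated influencer vaccinates independently with a probability depending on $t$, on $S_t$ and on the number $z$ already vaccinated. Doing so costs $C_v+S_T-g_z$. An influencer who never vaccinates pays $C_i$ if $Z<k$, and nothing otherwise.

Let $\mathcal F_t=\sigma(S_1,\dots,S_t)$ and $X_t=C_v+E[S_T\mid\mathcal F_t]$. Then
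$$X:=X_{T-1}=x_0+\frac{\xi_2+\dots+\xi_{T-1}}T,\qquad x_0:=C_v+\frac{S_1+\mu}T. \tag{7}$$

### 4.1 Symmetric Nash Equilibrium

Let $F_l(m;p)=P(\mathrm{Bin}(l,p)\le m)$. For $k<M$, the map $p\mapsto C_iF_{M-1}(k-1;p)$ decreases strictly and continuously from $C_i$ to $0$. Let $p_k$ be its inverse, extended by $1$ on $(-\infty,0]$ and by $0$ on $[C_i,\infty)$. For $k=M$, put $p_M(y)=\mathbf 1\{y<C_i\}$. Every $p_k$ is non-increasing, and $p_k$ is continuous when $k<M$.

Write $g=g_0$. Under the *wait-and-watch* strategy, an influencer does nothing before day $T-1$. On that day, if nobody has vaccinated, it vaccinates with probability $p_k(X-g)$. The leader in [6] anticipates this outcome, for the following reason (proof in appendix B).

**Lemma 3.** *Under **A.2**, wait-and-watch is a symmetric Nash equilibrium, and no symmetric Nash equilibrium has a smaller expected cost per influencer.*

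#### Summary of the game among influencers

- At the anticipated outcome, $Z\sim\mathrm{Bin}(M,p_k(X-g))$ given $X$.
- Only the component $g=g_0$ of the incentives affects this outcome.

## 5 Leader's Optimization

For threshold $k$, the leader minimizes the expected payment subject to a bound on the probability of non-eradication:
$$\min_{g\ge0}\ U(g):=Mg\,E[p_k(X-g)]\quad\text{subject to}\quad \mathcal N(g):=E[F_M(k-1;p_k(X-g))]\le\delta. \tag{8}$$
An *optimal incentive scheme for $k$* is a vector $\mathbf g$ whose component $g_0$ solves (8). The only obstruction to its existence is the condition
$$x_0\ge C_i\quad\text{and}\quad \delta\ge1-p_0^{\,T-2}\qquad(\text{with }0^0=1). \tag{9}$$

**Lemma 4.** *Assume **A.2**. If $k=M$ and (9) holds, then (8) has no solution. In every other case it has exactly one.*

The proof is in appendix C. Condition (9) never holds when $T\ge3$ and $\delta<1-p_0$.

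### 5.1 Joint Optimization for Leader

**Definition 1.** Let $\nu$ be admissible and let $\mathbf g$ be an optimal incentive scheme for $\bar z(\nu)$. The policy $(\mathbf g,\nu)$ is *$\epsilon$-vaccine-optimal* if $\psi_e(\nu)\le\theta^*+\epsilon$. It is *incentive-optimal* if $\bar z(\nu)=M$.

The second name is motivated in [6] by a comparison of costs across thresholds. That comparison is not part of the theorem, and we do not use it.

For $0\le z\le M$, define
$$L_z:=\min\Big\{-\Big(1-\frac zM\Big)\min\Big\{\bar c_{v_2},\frac{c_{v_2}}{\theta^*}\Big\},\ \ \frac{r+b}{r+2b}\,c_i-\Big(1-\frac zM\Big)\bar c_{v_2}\Big\}.$$
We speak of **Case I** if $\bar c_{v_2}\ge c_{v_2}/\theta^*$ and of **Case II** otherwise. Consider the conditions
$$\begin{aligned}&c_{v_1}-c_f(k)\le L_k\ \text{ and }\ c_{v_1}-c_f(k-1)>L_{k-1}&&\text{in Case I},\\ &c_{v_1}-c_f(k)<L_k\ \text{ and }\ c_{v_1}-c_f(k-1)\ge L_{k-1}&&\text{in Case II}.\end{aligned} \tag{10}$$
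Finally, put $D:=c_{v_1}-c_f(M-1)+\bar c_{v_2}/M$. The main result follows (proof in appendix C).

**Theorem 1.** *Assume the setting of section 2, **A.1** and **A.2**.*

*i) **Vaccine optimality:** Exactly one $k\in\{1,\dots,M\}$ satisfies (10). For every $\epsilon>0$ there is an admissible $\nu^\epsilon$ with $\bar z(\nu^\epsilon)=k$ and $\theta^*<\psi_e(\nu^\epsilon)\le\theta^*+\epsilon$, such that*
$$\nu_b^\epsilon\in(b\rho\theta^*-\epsilon,\ b\rho\theta^*),\qquad \nu_e^\epsilon=b\rho-\frac{\nu_b^\epsilon}{\theta^*}+O(\epsilon^2)\quad\text{as }\epsilon\downarrow0.$$
*Together with an optimal incentive scheme for $k$, it forms an $\epsilon$-vaccine-optimal policy. Such a scheme exists unless $k=M$ and (9) holds.*

*ii) **Incentive optimality:** Some admissible $\nu$ has $\bar z(\nu)=M$ if and only if*
$$D>0\ \text{ in Case I},\qquad D\ge0\ \text{ in Case II}. \tag{11}$$
*An incentive-optimal policy exists if and only if (11) holds and (9) does not.*

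**Remarks:** The statement in [6, Theorem 6] has error term $o(\epsilon)$. It differs from Theorem 1 in two other ways, and both changes are forced.

i) It assigns the equality $\bar c_{v_2}=c_{v_2}/\theta^*$ to Case II. This changes the conclusion only if $c_{v_1}-c_f(z)+(1-z/M)\bar c_{v_2}=0$ for some $z<M$. By (6) and Lemma 1(a), that $z$ then suffices for every admissible $\nu$. The printed part (i) asserts the unattainable threshold $z+1$, and when $z=M-1$ the printed part (ii) fails too.

ii) It does not exclude (9), although a corner case is mentioned before [6, Theorem 3]. Under (9), the optimal scheme for $M$ to which it refers does not exist.

Theorem 1 therefore contains every true instance of the printed statement.

#### Summary of the leader's optimization

- The vaccinated fraction can approach $\theta^*$ at the threshold given by (10).
- Threshold $M$ is attainable exactly under (11), and has an optimal incentive exactly when (9) fails.

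## 6 Numerical observations

**The tie.** Take $M=2$, $\lambda=4$, $r=b=1$, $c_{v_1}=c_{v_2}=c_i=1$, $\bar c_{v_2}=2$ and $c_f(z)=2z$. Then $\theta^*=1/2$, $\bar c_{v_2}=c_{v_2}/\theta^*$ and $D=0$. The printed theorem gives $k=2$ and asserts that an incentive-optimal policy exists. However, every admissible $\nu$ has
$$h_i(1;\nu)=-\frac2{2+\nu_b}<0,\qquad h_v(1;\nu)=\frac1{2\psi_e(\nu)}-1<0.$$
So the threshold is always $1$, as Theorem 1 predicts.

**The unattained infimum.** Take $T=3$, $p_0=\delta=1/2$ and $C_v=C_i$. For $k=M$, the feasible incentives in (8) form the open half-line $g>(S_1+\mu)/3$, on which the cost is strictly increasing.

## Conclusions

With the vaccinated fraction as the control, admissibility is just the herd immunity inequality $\psi_e>1-1/\rho$. Under **A.1** and **A.2**, the optimality theorem of [6], with its two corner cases corrected, then follows by comparing signs in (6).

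## Appendix A: Proofs for the population game

**Proof of Lemma 2:** The cost is affine in $q$ with slope $h$. An ES-limit therefore has either $\varpi(\psi)=0$ and $h>0$, or $\varpi(\psi)=1$ and $h<0$.

If $\varpi(\psi)=0$, then (1) gives $\psi=0$ and $\theta\in\{0,\theta^*\}$. The origin is not an attractor, because $\dot\theta>0$ on the invariant segment $\psi=0$, $0<\theta<\theta^*$.

If $\varpi(\psi)=1$ and $\theta>0$, then $\phi=1/\rho$ and $0<\psi<\theta^*$. This gives $\nu_e=b\rho-\nu_b/\psi<b\rho-\nu_b/\theta^*$, contradicting (4). So $\theta=0$ and $\psi=\psi_e$. This proves necessity.

For sufficiency, take $\beta=0$ at $(\theta^*,0)$ and $\beta>1/\psi_e$ at $(0,\psi_e)$, so that $\varpi$ is locally constant. At an equilibrium, the Jacobian of (1) is block triangular. Its eigenvalues are $-1$ and those of $J/(b-d)$, where $J$ is the Jacobian of the first two numerators in $(\theta,\psi)$. At both points $J$ is triangular, with diagonal
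$$(-\lambda\theta^*,\,-b)\qquad\text{and}\qquad\big(\lambda(\theta^*-\psi_e),\ -\nu_e\psi_e-\nu_b/\psi_e\big)$$
respectively; the last entry uses (3). All four entries are negative, by Lemma 1(a). An equilibrium of a $C^1$ system whose eigenvalues all have negative real part is locally asymptotically stable [8, §2.9]. Both points are thus attractors.

A small mutation replaces the locally constant response by a nearby constant $q'$. The first equilibrium moves to $(\theta^*-\psi',\psi')$ with $\psi'=q'\nu_b/(b\rho-q'\nu_e)$, and the second to $(0,\psi_e(q'\nu))$. Both depend continuously on $q'$, so stability and the strict sign of $h$ persist. ∎

## Appendix B: Proofs for the influencers' game

**Proof of Lemma 3:** Let $Y=\min\{X-g,C_i\}$. Vaccinating on day $t$, when nobody has done so earlier, has conditional expected cost
$$X_t-g=E[X-g\mid\mathcal F_t]\ge E[Y\mid\mathcal F_t]. \tag{12}$$

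Suppose the opponents wait and watch. On day $T-1$, vaccinating costs $X-g$ and abstaining costs $C_iF_{M-1}(k-1;p_k(X-g))$. By the definition of $p_k$, each action that wait-and-watch uses with positive probability is a cheapest one and costs $Y$. By (12), vaccinating earlier does not help. So wait-and-watch is an equilibrium, with cost $E[Y]$.

Now take any symmetric equilibrium. Let $\tau$ be the first day on which its vaccination probability in state $(z,S_t)=(0,S_t)$ is positive, with $\tau=\infty$ if there is none. Then $\{\tau=t\}\in\mathcal F_t$, and nobody vaccinates before $\tau$.

Almost surely on $\{\tau=t\}$, waiting is no cheaper than vaccinating, since otherwise an influencer would gain by waiting. By (12), the conditional cost there is at least $E[Y\mid\mathcal F_t]$. On $\{\tau=\infty\}$, the cost is $C_i\ge Y$. Summing over these events gives an expected cost of at least $E[Y]$. ∎

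## Appendix C: Proofs for the leader's game

**Proof of Lemma 4:** The function $E[p_k(X-g)]$ is non-decreasing in $g$. It is positive at every feasible $g$, since otherwise $\mathcal N(g)=1$. So $U$ is strictly increasing on the feasible set, and the solution of (8) is the least feasible point, if there is one. By bounded convergence, $\mathcal N(g)\to0$ as $g\to\infty$, so the feasible set is non-empty. It therefore has a least point whenever it is closed.

For $k<M$, bounded convergence shows that $\mathcal N$ is continuous, so the set is closed.

For $k=M$, we have $\mathcal N(g)=P(X\ge C_i+g)$. By (7), $X\ge x_0$, and its only possible atom is $x_0$, of mass $p_0^{T-2}$. Thus $\mathcal N=1$ up to and including $g'=x_0-C_i$. Beyond $g'$ it is continuous and non-increasing, with right limit $1-p_0^{T-2}$ at $g'$. If (9) fails, then either $g'<0$ or $\mathcal N>\delta$ near $g'$, and the feasible set is closed. If (9) holds, the feasible set is $(g',\infty)$. ∎

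**Proof of Theorem 1:** Lemma 4 settles the assertions about incentive schemes, so only the supply strategies remain.

*Part (i).* Let $h_i^*(z)$ and $h_v^*(z)$ be the expressions (6) with $\nu_b=\nu^*$ and $\psi_e=\theta^*$. Since $\lambda\theta^*/(\lambda\theta^*+\nu^*)=(r+b)/(r+2b)$,
$$H(z):=\max\{h_i^*(z),h_v^*(z)\}=c_{v_1}-c_f(z)-L_z.$$
This function is non-increasing, with $H(0)>0>H(M)$. So (10) has exactly one solution $k$: the least $z$ with $H(z)\le0$ in Case I, and the least with $H(z)<0$ in Case II.

For small $t>0$, Lemma 1(b) gives an admissible $\nu(t)$ with
$$\nu_b=\nu^*-t,\qquad \psi_e=\theta^*+t^2.$$
Fix $z<M$ and let $t\downarrow0$. By (6), $h_i(z;\nu(t))$ tends to $h_i^*(z)$ strictly from below.

- In Case I, $c_{v_2}/\psi_e<c_{v_2}/\theta^*\le\bar c_{v_2}$, so $h_v(z;\nu(t))$ also tends to $h_v^*(z)$ strictly from below. For small $t$, therefore, $z$ suffices if and only if $H(z)\le0$.
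- In Case II, the minimum in (6) equals $\bar c_{v_2}$ for small $t$, so $h_i(z;\nu(t))<h_v(z;\nu(t))=H(z)$. Then $z$ suffices if and only if $H(z)<0$.

There are finitely many $z$, and $M$ always suffices. Hence $\bar z(\nu(t))=k$ for all $t\in(0,t_0]$, for some $t_0\in(0,1)$. Take $\nu^\epsilon=\nu(t)$ with $t=\min\{t_0,\epsilon/2\}$. The bounds on $\nu_b^\epsilon$ and $\psi_e(\nu^\epsilon)$ follow from $t^2<t<\epsilon$. The last term of (5) is $t^2$ times a bounded factor, so it is $O(\epsilon^2)$.

*Part (ii).* We have $\bar z(\nu)=M$ exactly when $M-1$ does not suffice. By (6),
$$h_i(M-1;\nu)=D-\frac{\lambda\theta^*c_i}{\lambda\theta^*+\nu_b},\qquad h_v(M-1;\nu)=D-\frac1M\Big(\bar c_{v_2}-\frac{c_{v_2}}{\psi_e(\nu)}\Big)^+.$$

- If $D<0$, both are negative, so $M-1$ always suffices.
- If $D>0$, then for large $\nu_b$ the strategy $(\nu_b,0)$ is admissible and has $h_i>0$, so its threshold is $M$.
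- If $D=0$, then $h_i<0$, while $h_v\ge0$ exactly when $\psi_e(\nu)\le c_{v_2}/\bar c_{v_2}$. By Lemma 1, the admissible values of $\psi_e$ are exactly $(\theta^*,1)$. So threshold $M$ is attainable if and only if $\theta^*<c_{v_2}/\bar c_{v_2}$, which is Case II.

Together these give (11). ∎
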